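# When do Small Dependencies Really Matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

The independences asserted by the structure of a belief network are seldom exactly true. Suppose that every d-separation between sets of variables holds up to $\epsilon$ in Hellinger distance. Can parameters be chosen so that the whole network has error of order $\epsilon$, or must the violations accumulate as the network grows? We settle this question for classes of structures with bounded in-degree. A bound independent of network size exists if and only if the rooted trees that occur as induced subgraphs have a bounded number of inner nodes. At bounded in-degree, this covers naive Bayes structures, two-layer diagnostic structures, and structures of bounded depth and out-degree. The bound holds for all distributions on finite domains of any size, with zeros allowed. Its constant grows at least exponentially with the number of ancestors of a variable. Conversely, an induced rooted tree with $m$ inner nodes admits a distribution that satisfies every d-separation up to $1/\sqrt m$, although every choice of parameters misstates some probability by more than $1/9$.

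## 1 Introduction

A belief network is built from two kinds of judgment: independences, which determine its structure, and numbers, which fill its tables. Neither kind is exact. The effect of inexact numbers has been studied experimentally [15] and analytically. In particular, Chan and Darwiche [3] showed how to tune a parameter to correct a query, and proved that the log-odds of a query moves no further than the log-odds of the parameter.

Tuning can only succeed if good parameters exist. When the independences are exact, the factorization theorem says that they do [13, 14]. When they are approximate, the standard guarantee deteriorates with the number $n$ of variables. If every d-separation has conditional mutual information at most $\epsilon^2$, the chain rule shows that the network built from the true conditional probabilities has KL divergence at most $n\epsilon^2$. Its Hellinger error is then at most $\epsilon\sqrt n$. Bounds that add one term per variable or factor are used in structure learning [1, 4], in testing [5], and in the study of approximate implication [12]. For the true conditional probabilities, the loss is real.

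**Example 1.1** *A plant has 5000 components. With probability .001 a power surge destroys all of them, and otherwise none fails. An engineer overlooks the surge and declares the failures independent. If each failure is given its true probability .001, the network says that the plant is intact with probability .007, when the correct value is .999. If each parameter is tuned to 0, the probability of every event is correct to within .001.*

The structure in this example is adequate, but only after tuning. Later we give an example in which all independences are almost exact and no tuning helps. We want to know which structures allow this. Our main results are the following.

- Theorem 3.1 bounds the error of the best parameters by a multiple of the largest violation of a single d-separation. The multiple depends only on the depth, on the number of ancestors of a variable, and on a quantity we call the relay degree.

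- Theorem 3.2 shows that an induced rooted tree with $m$ inner nodes forces this multiple to be at least $\sqrt m/9$.

- Theorem 3.3 shows that, at bounded in-degree, these trees are the only obstruction to a bound independent of network size.

Section 2 defines the two errors being compared. Section 3 states the theorems and describes the earlier work they build on. Section 4 applies them to common structures and to Markov networks, and Section 5 concludes. Complete proofs are in Appendix A.

## 2 The error that tuning cannot remove

Let $G$ be a directed acyclic graph whose nodes are variables with finite domains. We write $\mathrm{Pa}(v)$ and $\mathrm{An}(v)$ for the parents and the proper ancestors of $v$, and $\mathrm{Pa}(T)$ and $\mathrm{An}(T)$ for their unions over a set $T$. A *network on $G$* is a distribution of the form
$$Q(x)=\prod_v\theta_v(x_v\mid x_{\mathrm{Pa}(v)}).$$
The domain being modeled is described by an arbitrary distribution $P$ on the same variables.

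We measure errors by the Hellinger distance $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Let $\mathrm{TV}(P,Q)$ be the largest absolute difference in the probability of an event. Then
$$\tfrac12H^2\le \mathrm{TV}\le H,\qquad H^2\le \mathrm{KL}. \tag{1}$$

For disjoint sets of variables $A,B,C$, let $\delta_P(A,B\mid C)$ be the Hellinger distance from the marginal of $P$ on $A\cup B\cup C$ to the nearest distribution in which $A$ and $B$ are independent given $C$. We compare
$$\epsilon_G(P)=\max\{\delta_P(A,B\mid C):\ C\text{ d-separates }A\text{ from }B\text{ in }G\}$$
with
$$\Delta_G(P)=\min\{H(P,Q):\ Q\text{ is a network on }G\}.$$
The first is the error of the worst independence judgment. The second is the error left after all parameters are tuned optimally. Every network on $G$ satisfies the d-separations, so $\epsilon_G(P)\le\Delta_G(P)$. Our subject is the reverse inequality.

Both quantities can be read in terms of queries. By (1), $\delta_P(A,B\mid C)^2$ is at most the conditional mutual information $I(A;B\mid C)$. It is also at most
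$$2\sum_{b,c}P(b,c)\,\mathrm{TV}\big(P(A\mid b,c),\,P(A\mid c)\big).$$
So $\epsilon_G(P)$ is small if evidence that the structure calls irrelevant has, on average, little effect on queries.

In the other direction, for any sets of variables $Y$ and $E$,
$$\sum_e P(e)\,H^2\big(P(Y\mid e),Q(Y\mid e)\big)\le 4H^2(P,Q), \tag{2}$$
where $Q(Y\mid e)$ may be chosen arbitrarily if $Q(e)=0$. Hence an optimally tuned network answers queries with root mean square error at most $2\Delta_G(P)$ over the evidence, however many variables are observed.

## 3 The sensitivity of networks to violated independences

We use three parameters of $G$.

- The *depth* $\ell$ is the number of arcs on a longest directed path.
- The *ancestor number* is $t=\max_v|\mathrm{An}(v)|$. At in-degree $d$, we have $\ell\le t\le d+d^2+\dots+d^\ell$.
- An arc $u\to w$ is a *relay* if $w$ has a child that is not a child of $u$. The *relay degree* $r$ is the largest number of relays leaving one variable.

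The relay degree is at most the out-degree and can be much smaller. For example, an arc into a leaf is never a relay.

**Theorem 3.1** *There is an absolute constant $C$ such that, for every structure $G$ and every distribution $P$ on finite domains,*
$$\Delta_G(P)^2\ \le\ \Big(C\,\big(72(r+1)\big)^{t}\Big)^{\ell+1}\,\epsilon_G(P)^2 .$$

The number of variables, the domain sizes and the smallest probability do not appear in this bound. No such bound holds for the KL divergence. In Example 1.1 with $n$ components, every conditional mutual information is at most the entropy of the surge, while the smallest divergence from $P$ to a network without arcs is $n-1$ times that entropy.

Two earlier results are close to Theorem 3.1. For a graph without arcs, the theorem follows from Harrow and Montanaro's analysis of the quantum product test [10], applied to the vector $\sqrt P$. We use their result to make the variables of one layer independent given all earlier layers.

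Each variable may then still depend on every earlier variable, and we must make it depend on its parents alone. This is an agreement problem of the kind solved by Dinur and Steurer [7] and by Dinur, Filmus and Harsha [6]. In their setting two local answers are either equal or different. We need a version in which many small discrepancies add up while large ones occur with small probability, under an arbitrary product measure. We prove one, and then transfer it from product measures to belief networks. The relay degree enters in this transfer.

The next result shows that some restriction on the graph is necessary. A *rooted tree* is a tree whose arcs all point away from one node. A node of the tree is *inner* if it has both a parent and a child in the tree. Let $m(G)$ be the largest number of inner nodes in a rooted tree that is an induced subgraph of $G$.

**Theorem 3.2** *Let $m=m(G)\ge1$. There is a distribution $P$ on three-valued variables such that:*

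1. *every d-separation of $G$ has $I(A;B\mid C)\le(\ln2)/m$, and hence $\epsilon_G(P)\le1/\sqrt m$;*
2. *every network $Q$ on $G$ has $\mathrm{TV}(P,Q)>1/9$.*

**Example 3.1** *A message, equally likely to be 0 or 1, is displayed at every station of a chain. Each of the $m$ intermediate displays is blank with probability $1/m$, independently. Any display almost always reveals the message, so every independence of the chain is almost exact. Yet some display is blank with constant probability, and the message survives the blank. No Markov chain on the displays reproduces this.*

Thus the factor $\sqrt n$ in the standard guarantee cannot be improved for chains, even if all d-separations are checked and all parameters are tuned. The example is related to Kenig's observation that the intersection axiom has no approximate version [12]. In both cases, a dependence is concealed by conditioning on a near copy of its source.

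Call a class of structures *stable* if for every $\tau>0$ there is an $\epsilon>0$ such that $\epsilon_G(P)\le\epsilon$ implies $\Delta_G(P)\le\tau$, for all $G$ in the class and all $P$ on finite domains. By (1), the notion is unchanged if total variation replaces the Hellinger distance.

**Theorem 3.3** *For a class of structures with bounded in-degree, the following are equivalent.*

1. *The class is stable.*
2. *There is a constant $K$ with $\Delta_G(P)\le K\epsilon_G(P)$ for all $G$ in the class and all $P$ on finite domains.*
3. *The number $m(G)$ is bounded on the class.*
4. *The depth and the relay degree are bounded on the class.*

In particular, at bounded in-degree, any guarantee that is independent of network size implies a linear one.

## 4 Dependencies that (don't) matter

We now apply these results to structures that arise in practice.

A naive Bayes structure has $t=\ell=1$ and $r=0$. Its best parameters therefore have error at most an absolute constant times $\epsilon_G(P)$, for any number of findings.

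A two-layer diagnostic structure, with at most $d$ diseases per finding, has $t\le d$, $\ell=1$ and $r=0$. Hence $\Delta_G(P)\le2^{O(d)}\epsilon_G(P)$, and a disease may have any number of findings. If tuning cannot make such a network accurate, there is a single independence statement whose violation accounts for a fixed fraction of the error.

A third layer can change this. Suppose a disease has $m$ intermediate states as children, each with a finding of its own. This is a rooted tree with $m$ inner nodes, so Theorem 3.2 applies. Many children are harmless, but many children that pass information on are not. The proof of Theorem 3.3 gives $m(G)\ge r/(4d^2)$. So at fixed depth and in-degree, the worst ratio $\Delta_G/\epsilon_G$ is bounded above and below by powers of $r$, up to constant factors, whenever $r\ge1$.

This also suggests a repair. Let $G^*$ be obtained from $G$ by making every ancestor of a variable one of its parents. Then $G^*$ has no relays, it has the same $t$ and $\ell$, and its d-separations are among those of $G$. Theorem 3.1 gives the following.

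**Corollary 4.1** *For every $G$ and $P$, we have $\Delta_{G^*}(P)^2\le(C\,72^t)^{\ell+1}\epsilon_G(P)^2$.*

At bounded depth and in-degree, approximately correct independences thus always yield an approximately correct network of bounded in-degree, possibly with additional arcs.

Finally, we can ask the same question about the Hammersley–Clifford theorem. For an undirected graph, define $\epsilon_G$ through graph separation, and let $\Delta_G$ be the infimum of the distances to distributions that factorize over the cliques.

**Corollary 4.2** *A class of undirected graphs with bounded clique size is stable if and only if all its graphs are chordal and their induced trees have a bounded number of non-leaf nodes.*

The need for chordality reflects known behavior of distributions with zeros [9, 13]. We include a short argument for it.

## 5 Conclusion

We asked when approximately correct independences guarantee that good parameters exist, regardless of the size of the network. At bounded in-degree, this happens exactly when the induced rooted trees of the structure have a bounded number of inner nodes. The error left by optimal tuning is then within a constant factor of the error of the worst independence judgment.

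The result has limits. Its hypothesis concerns independences between sets of variables. Its guarantee for conditional queries is an average over the evidence. It shows that good parameters exist but gives no efficient procedure for finding them. The constant in Theorem 3.1 is also large, and we have not determined its correct dependence on $t$ and $\ell$.

## A Proofs

All constants hidden by $O(\cdot)$ are absolute, and $[\![s]\!]$ denotes $\min(1,s)$.

The distance $H$ is a metric. It does not increase under marginalization, and it is unchanged if both distributions are extended by the same conditional distribution. These facts give (2): its left side is the squared distance between $P(E,Y)$ and $P(E)Q(Y\mid E)$, and each of these is within $H(P,Q)$ of $Q(E,Y)$.

For product distributions, put $s=\sum_vH^2(p_v,q_v)$. The identity
$$1-\tfrac12H^2(\otimes_v p_v,\otimes_v q_v)=\prod_v\big(1-\tfrac12H^2(p_v,q_v)\big)$$
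places the squared distance between $2(1-e^{-s/2})$ and $\min(2,s)$. Hence
$$\tfrac12[\![s]\!]\le H^2(\otimes_v p_v,\otimes_v q_v)\le2[\![s]\!]. \tag{3}$$

### Four lemmas

**Lemma A.1** *Let $R$ be a distribution on a set $L$ of variables, and let $A$ be a uniformly random subset of $L$. Some product distribution satisfies*
$$H^2(R,\otimes_vp_v)\le O(1)\ \mathbb E_A\,\delta_R(A,L\setminus A\mid\emptyset)^2 .$$

*Proof.* We use the following theorem of Harrow and Montanaro [10]. Let $\psi$ be a unit vector in a tensor product of finite-dimensional Hilbert spaces. Let $a$ be the maximum of $|\langle\psi,\otimes_v\phi_v\rangle|$ over unit vectors $\phi_v$. Let $\sigma_i(A)$ be the singular values of $\psi$ when it is viewed as a matrix with rows indexed by the factors in $A$. Then
$$1-\mathbb E_A\sum_i\sigma_i(A)^4\ \ge\ c\,(1-a^2)$$
for an absolute constant $c>0$. The left side is the rejection probability of their product test.

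Take $\psi=\sqrt R$ and write $\delta_A=\delta_R(A,L\setminus A\mid\emptyset)$. The largest singular value is at least $1-\delta_A^2/2$, so the left side is at most $2\,\mathbb E\,\delta_A^2$. Since $\psi\ge0$, the maximum $a$ is attained at nonnegative vectors $\phi_v=\sqrt{p_v}$. Then
$$H^2(R,\otimes_vp_v)=2(1-a)\le2(1-a^2)\le(4/c)\,\mathbb E\,\delta_A^2.\qquad\square$$

The second lemma selects the tuned parameters. It is a form of the median argument for metric spaces, which goes back to Nemirovski and Yudin; see [11].

**Lemma A.2** *Let $f$ map a finite set $\Omega$ into a metric space with metric $\rho$, and let $\pi$ be a function on $\Omega$. Suppose that for each $x\in\Omega$ there are a random point $\Theta_x$, whose law depends only on $\pi(x)$, and an event $\mathcal E_x$ of probability at least $3/4$. Put*
$$e(x)=\mathbb E\big[\rho^2(f(x),\Theta_x)\,\mathbf 1_{\mathcal E_x}\big].$$
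*Then some function $g$ satisfies $\rho^2\big(f(x),g(\pi(x))\big)\le20\,e(x)$ for all $x\in\Omega$.*

*Proof.* By Markov's inequality, the closed ball of radius $\sqrt{5e(x)}$ around $f(x)$ contains $\Theta_x$ with probability at least $3/4-1/5>1/2$. So two such balls intersect whenever their points have the same value of $\pi$. For each value $u$, choose $x^*$ minimizing $e$ on $\pi^{-1}(u)$ and set $g(u)=f(x^*)$. Then $\rho(f(x),g(u))\le2\sqrt{5e(x)}$ on $\pi^{-1}(u)$. $\square$

For the third lemma, let $z=(z_i)_{i\in W}$ have independent coordinates with finite ranges. For $S\subseteq W$, an *$S$-step* from $z$ keeps the coordinates in $S$ and draws the others afresh.

**Lemma A.3** *For each $v$ in a finite set, let $f_v(z)$ take values in a metric space, and let $U_v\subseteq W$ have at most $t$ elements. Suppose that for every $S$, an $S$-step from $z$ to $z'$ satisfies*
$$\mathbb E\,\Big[\!\!\Big[\sum_{v:\,U_v\subseteq S}\rho^2\big(f_v(z),f_v(z')\big)\Big]\!\!\Big]\le\gamma. \tag{4}$$
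*Then there are functions $g_v$ with*
$$\mathbb E\,\Big[\!\!\Big[\sum_v\rho^2\big(f_v(z),g_v(z_{U_v})\big)\Big]\!\!\Big]\le152\cdot8^t\,\gamma .$$

*Proof.* Call an $S$-step *long* if the sum in (4) exceeds 1. Let $\beta_S(z)$ be the probability that an $S$-step from $z$ is long. Then $\mathbb E\beta_S^2\le\mathbb E\beta_S\le\gamma$. Define
$$M_S(z)=\max_{U\subseteq S,\ |U|\le t}\ \mathbb E\big[\beta_S\mid z_U,\ z_{W\setminus S}\big].$$

We first bound $M_S$. Fix $z_{W\setminus S}$, and take the Hoeffding decomposition $\beta_S=\sum_{J\subseteq S}\beta^J$ in the remaining coordinates [8]. Its terms are orthogonal, and conditioning on $z_U$ retains exactly the terms with $J\subseteq U$. There are at most $2^t$ of these. By Cauchy–Schwarz, $M_S^2\le2^t\sum_{J\subseteq S}(\beta^J)^2$, and therefore
$$\mathbb EM_S^2\le2^t\gamma .$$

Let $\mathbb E_S$ denote the average over all subsets of $W$. Call $z$ *good* if both $\mathbb E_S\beta_S(z)$ and $\mathbb E_SM_S(z)$ are at most $2^{-t}/8$. Apply Markov's inequality to the first average and to the square of the second. This gives
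$$\Pr(z\text{ is not good})\le8\cdot2^t\gamma+64\cdot8^t\gamma\le72\cdot8^t\gamma. \tag{5}$$

Now fix $v$ and write $U=U_v$. Choose $S$ uniformly among the supersets of $U$, and put $S'=U\cup(W\setminus S)$. The set $S'$ is also uniform among the supersets of $U$. Thus each of $S$ and $S'$ has density at most $2^t$ with respect to a uniform subset of $W$.

Take an $S$-step from $z$ to $z'$, followed by an $S'$-step from $z'$ to $z''$. Together the steps redraw exactly the coordinates outside $U$. So the law of $f_v(z'')$ given $z$ depends only on $z_U$.

Given $z$ and $S$, the first step is long with probability $\beta_S(z)$. The point $z'$ agrees with $z$ on $U\cup(W\setminus S')$ and is fresh elsewhere. Hence the second step is long with probability
$$\mathbb E\big[\beta_{S'}\mid z_U,\ z_{W\setminus S'}\big]\le M_{S'}(z).$$
Let $\mathcal E$ be the event that neither step is long. Averaging over $S$ shows that $\Pr(\mathcal E\mid z)\ge3/4$ for every good $z$.

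Put $e_v(z)=\mathbb E[\rho^2(f_v(z),f_v(z''))\mathbf 1_{\mathcal E}\mid z]$. Lemma A.2, applied to the good points, gives $g_v$ such that
$$\rho^2\big(f_v(z),g_v(z_{U_v})\big)\le20\,e_v(z)\qquad\text{for all good }z. \tag{6}$$
Extend $g_v$ arbitrarily where it is undefined.

It remains to bound the $e_v$. The squared distance across two steps is at most twice the sum of the squared distances across each step. For fixed $S$, the point $z'$ has the same law as $z$. The density bound therefore gives
$$\mathbb E\,e_v\le4\cdot2^t\ \mathbb E_S\,\mathbb E\Big[\mathbf 1\{U_v\subseteq S\}\ \mathbf 1\{\text{the step is not long}\}\ \rho^2\big(f_v(z),f_v(z')\big)\Big],$$
where the inner expectation is over a single $S$-step. Summing over $v$ and using (4) yields $\sum_v\mathbb E\,e_v\le4\cdot2^t\gamma$. By (5) and (6), the quantity to be bounded is at most $72\cdot8^t\gamma+80\cdot2^t\gamma$. $\square$

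The fourth lemma replaces the product measure by a network. A set is *ancestral* if it contains the ancestors of its members. The parameters $t$ and $r$ are those of $G$.

**Lemma A.4** *Let $W$ be an ancestral set of $G$, and let $Q$ be a network on the subgraph induced by $W$. Let $L$ be a set of variables outside $W$ whose parents lie in $W$. For $v\in L$, let $p_v$ map instantiations of $W$ into a metric space. Suppose that*
$$\mathbb E\,\Big[\!\!\Big[\sum_{v\in T}\rho^2\big(p_v(x),p_v(x')\big)\Big]\!\!\Big]\le\gamma \tag{7}$$
*for every $T\subseteq L$ and every random pair $x,x'$ that agree on $\mathrm{Pa}(T)$ and each have law $Q$. Then there are functions $\theta_v$ with*
$$\mathbb E_{x\sim Q}\,\Big[\!\!\Big[\sum_{v\in L}\rho^2\big(p_v(x),\theta_v(x_{\mathrm{Pa}(v)})\big)\Big]\!\!\Big]\le O(1)\,\big(72(r+1)\big)^t\,\gamma .$$

*Proof.* **Step 1: reduction to ancestors.** Represent $Q$ by independent response functions, as in [2]. For each $u\in W$, let $z_u$ list one independent draw from each row of the table of $u$. Evaluating the variables in topological order produces an instantiation $X(z)$ with law $Q$. Its restriction to an ancestral set depends only on the coordinates of $z$ in that set.

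If $z$ and $z'$ agree on $S$, then $X(z)$ and $X(z')$ agree on $\mathrm{Pa}(T)$, where $T=\{v\in L:\mathrm{An}(v)\subseteq S\}$. So (7) implies (4) for $f_v=p_v\circ X$ and $U_v=\mathrm{An}(v)$. Lemma A.3 gives functions $g_v$ with
$$\mathbb E\,\Big[\!\!\Big[\sum_{v\in L}\rho^2\big(p_v(X(z)),g_v(z_{\mathrm{An}(v)})\big)\Big]\!\!\Big]\le152\cdot8^t\gamma. \tag{8}$$

**Step 2: a random set of variables that do not interfere.** Write $N(v)=\mathrm{An}(v)\setminus\mathrm{Pa}(v)$. Label the variables of $G$ independently. The labels *observed* and *hidden* each have probability $1/(3(r+1))$, and the label *unused* has the remaining probability. Let $T$ consist of those $v\in L$ for which:

- every variable in $\mathrm{Pa}(v)$ is observed;
- every variable in $N(v)$ is hidden;
- every variable outside $\mathrm{An}(v)$ that receives a relay from $N(v)$ is unused.

The first two conditions concern at most $t$ variables, and the third concerns at most $rt$ others. Since $(1-\frac1{r+1})^r\ge1/e$, every $v\in L$ satisfies
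$$\Pr(v\in T)\ge\lambda,\qquad\text{where }\lambda=\big(9(r+1)\big)^{-t}.$$

Fix the labels and a variable $v\in T$. We claim that
$$z_{\mathrm{An}(v)}\ \text{ is independent of }\ X_{\mathrm{Pa}(T)}\ \text{ given }\ X_{\mathrm{Pa}(v)}. \tag{9}$$

We first show that if $u\in N(v)$ has a child $w\in\mathrm{An}(T)$, then $w\in\mathrm{An}(v)$. Take a directed path from $w$ to some $v'\in T$, and let $w^*$ be the last node on it that is a child of $u$. Since $u$ is hidden, it is not a parent of $v'$, so $w^*\ne v'$. The successor of $w^*$ on the path is not a child of $u$, so $u\to w^*$ is a relay. Also $w^*\in\mathrm{An}(v')$, so $w^*$ is observed or hidden. The third condition for $v$ now forces $w^*\in\mathrm{An}(v)$. Hence $w\in\mathrm{An}(v)$.

The marginal of $Q$ on the ancestral set $\mathrm{An}(T)$ is the product of the tables of its members. By the previous paragraph, any of these tables that mentions a variable of $N(v)$ mentions only variables of $\mathrm{An}(v)=N(v)\cup\mathrm{Pa}(v)$. The labels also ensure that $N(v)$ is disjoint from $\mathrm{Pa}(T)$. Thus $X_{N(v)}$ is independent of $X_{\mathrm{Pa}(T)}$ given $X_{\mathrm{Pa}(v)}$.

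Finally, $X$ is a function of $X_{\mathrm{An}(v)}$ and the coordinates of $z$ outside $\mathrm{An}(v)$. So $z_{\mathrm{An}(v)}$ is independent of $X$ given $X_{\mathrm{An}(v)}$. These two independences imply (9).

**Step 3: reduction to parents.** Draw $x\sim Q$ and $T$ independently. Then draw $z'$ from the law of $z$ conditioned on $X(z)_{\mathrm{Pa}(T)}=x_{\mathrm{Pa}(T)}$. Put
$$\xi_v=\rho^2\big(p_v(x),g_v(z'_{\mathrm{An}(v)})\big),\qquad \xi=\sum_{v\in T}\xi_v .$$
For each fixed $T$, the point $z'$ has the law of $z$, and (7) applies to the pair $x,X(z')$. By (7), (8) and the triangle inequality,
$$\mathbb E[\![\xi]\!]\le\gamma',\qquad\text{where }\gamma'=2\gamma+2\cdot152\cdot8^t\gamma .$$

Call $x$ in the support of $Q$ *good* if $\Pr(\xi>1\mid x)\le\lambda/4$. The other points have total probability at most $4\gamma'/\lambda$.

Fix $v$ and a good $x$, and condition on $v\in T$. The event $\xi\le1$ then has probability at least $3/4$. By (9), the law of $g_v(z'_{\mathrm{An}(v)})$ depends only on $x_{\mathrm{Pa}(v)}$. Lemma A.2 gives $\theta_v$ such that, for every good $x$,
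$$\rho^2\big(p_v(x),\theta_v(x_{\mathrm{Pa}(v)})\big)\le\frac{20}{\lambda}\ \mathbb E\big[\xi_v\,\mathbf 1\{v\in T,\ \xi\le1\}\mid x\big].$$
Extend $\theta_v$ arbitrarily where it is undefined. Summed over $v$ and averaged over $x$, the right side is at most $20\gamma'/\lambda$. Adding the contribution of the points that are not good gives $24\gamma'/\lambda=O(1)\,(72(r+1))^t\gamma$. $\square$

### Theorem 3.1

Write $\epsilon=\epsilon_G(P)$. Divide the variables into $\ell+1$ layers according to the length of the longest directed path ending at each. Let $L$ be a layer and $W$ the union of the earlier layers. For all $A,T\subseteq L$:

- (a) $W$ d-separates $A$ from $L\setminus A$;
- (b) $\mathrm{Pa}(T)$ d-separates $T$ from $W\setminus\mathrm{Pa}(T)$.

Suppose we have a network $Q$ on $W$ within distance $\eta$ of the marginal $P(W)$. For the first layer, $W$ is empty and $\eta=0$. Put $\alpha=\eta+\epsilon$. We extend $Q$ to $W\cup L$.

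Let $P'=Q(W)P(L\mid W)$, with the conditional chosen arbitrarily where it is undefined. This distribution is within $\eta$ of $P(W\cup L)$, so it satisfies each statement (a) up to distance $\alpha$. Apply (2) to $P'$ and a nearest distribution satisfying that statement. For every $A\subseteq L$ we obtain
$$\mathbb E_{x\sim Q}\ \delta_{P(L\mid x)}(A,L\setminus A\mid\emptyset)^2\le4\alpha^2 .$$
Average over $A$ and apply Lemma A.1 for each $x$. This gives distributions $p_v(x)$ on the values of each $v\in L$ such that
$$\mathbb E_{x\sim Q}\,H^2\big(P(L\mid x),\ \otimes_vp_v(x)\big)=O(\alpha^2).$$

Let $P''$ have marginal $Q$ on $W$ and conditional $\otimes_vp_v(x)$ on $L$. It is within $O(\alpha)$ of $P(W\cup L)$, so it satisfies each statement (b) up to distance $O(\alpha)$. By (2), for every $T\subseteq L$ there are distributions $k(x_{\mathrm{Pa}(T)})$ on the variables of $T$ with
$$\mathbb E_{x\sim Q}\,H^2\big(\otimes_{v\in T}p_v(x),\ k(x_{\mathrm{Pa}(T)})\big)=O(\alpha^2).$$
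If $x$ and $x'$ agree on $\mathrm{Pa}(T)$, they have the same $k$. The triangle inequality and the lower bound in (3) therefore give (7), with $\rho=H$ and $\gamma=O(\alpha^2)$.

Lemma A.4 now provides distributions $\theta_v(x_{\mathrm{Pa}(v)})$, which we use as the tables of $L$. By the upper bound in (3), the extended network has squared distance $O(1)(72(r+1))^t\alpha^2$ from $P''$. Its distance $\eta'$ from $P(W\cup L)$ thus satisfies
$$(\eta'+\epsilon)^2\le C\big(72(r+1)\big)^t(\eta+\epsilon)^2$$
for an absolute constant $C$. Applying this to each of the $\ell+1$ layers proves the theorem. $\square$

### Theorem 3.2

Take an induced rooted tree with $m$ inner nodes, and give all variables the domain $\{0,1,*\}$. Define $P$ as follows. Draw a fair bit $\beta$ and assign it to every node of the tree. Replace the value of each inner node by $*$ with probability $1/m$, independently. Set all variables outside the tree to 0.

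Suppose $C$ d-separates $A$ from $B$. If $A$ or $B$ misses the tree, then $I(A;B\mid C)=0$. Otherwise a path in the tree joins them. This path has no collider, so $C$ contains a node of the tree. That node reveals $\beta$ except with probability at most $1/m$. All variables are independent given $\beta$, so $I(A;B\mid C)$ is at most the conditional entropy of $\beta$ given $C$. This is at most $(\ln2)/m$, which proves the first part.

Let $Q$ be a network on $G$. Obtain $Q'$ by replacing the table of each variable outside the tree by the constant 0. Then $Q'\ge Q$ on the support of $P$, so $\tau=\mathrm{TV}(P,Q')\le\mathrm{TV}(P,Q)$. Since the tree is induced, $Q'$ factorizes along it.

For an inner node $w$ and $i,j\in\{0,1\}$, consider the instantiation in which $w=*$, the proper descendants of $w$ in the tree equal $j$, the other tree nodes equal $i$, and all remaining variables equal 0. Let $q^w_{ij}$ be its probability under $Q'$. These $4m$ instantiations are distinct.

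The factorization gives $q^w_{01}q^w_{10}=q^w_{00}q^w_{11}$, and hence
$$q^w_{01}+q^w_{10}\ge2\min(q^w_{00},q^w_{11}).$$
Under $P$, the instantiations with $i\ne j$ have probability 0. Those with $i=j$ each have probability
$$a=\frac1{2m}\Big(1-\frac1m\Big)^{m-1}\ge\frac1{2em}.$$
The total excess of $Q'$ over $P$ and its total shortfall both equal $\tau$. Therefore
$$\tau\ \ge\ \sum_w(q^w_{01}+q^w_{10})\ \ge\ 2\sum_w\min(q^w_{00},q^w_{11})\ \ge\ 2(ma-\tau).$$
This gives $\tau\ge1/(3e)>1/9$. $\square$

### Theorem 3.3

Let $d\ge1$ bound the in-degree. Statement 2 clearly implies 1, and 1 implies 3 by Theorem 3.2. Statement 4 implies 2 by Theorem 3.1, because $t\le d+\dots+d^\ell$. It remains to derive 4 from 3. Write $m=m(G)$.

A shortest directed path between two nodes is an induced rooted tree, so it has at most $m+1$ arcs. Hence
$$\ell\le t\le d+d^2+\dots+d^{m+1}.$$

Next, let $u\to w_1,\dots,u\to w_r$ be relays. For each $i$, choose a child $v_i$ of $w_i$ that is not a child of $u$. No $v_i$ equals any $w_j$, and no node is chosen more than $d$ times. So there are $s\ge r/d$ disjoint pairs $\{w_i,v_i\}$.

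Each pair receives at most $2(d-1)$ arcs from the other pairs. Join two pairs if there is an arc between them. The resulting graph has average degree at most $4(d-1)$, so by Turán's theorem it has an independent set of size at least $s/(4d)$. These pairs, together with $u$, induce a rooted tree in which every retained $w_i$ is inner. Thus $r\le4d^2m$. $\square$

### Corollary 4.2

A chordal graph can be oriented acyclically so that the parents of every node form a clique. The directed graph has the same separations and the same factorizing distributions [13], and its in-degree is less than the clique size. An induced tree has no collider under this orientation, so it is a rooted tree. Its numbers of inner nodes and of non-leaf nodes differ by at most one. For chordal graphs, the claim is therefore Theorem 3.3.

A graph that is not chordal has an induced cycle $v_1,\dots,v_k$ with $k\ge4$. Draw bits $b_1,\dots,b_4$ uniformly, subject to having an even sum. Define $P$ by
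$$v_1=(b_1,b_2),\quad v_2=(b_2,b_3),\quad v_3=(b_3,b_4),\quad v_4=\dots=v_k=(b_4,b_1),$$
with all other variables constant. Let $C$ separate $A$ from $B$.

- Suppose $C$ contains one of $v_4,\dots,v_k$, so that it determines all of these. If $v_2\in C$, then $C$ determines every variable. Otherwise $\{v_1,v_2,v_3\}\setminus C$ is connected and cannot meet both $A$ and $B$.
- Suppose $C$ contains none of $v_4,\dots,v_k$. Then either the cycle stays connected after $C$ is removed, or $C$ contains $v_1$ and $v_3$ and determines every variable.

In each case $C$ determines $A$ or $B$, so $\epsilon_G(P)=0$.

Now consider the sixteen instantiations given by arbitrary bits $b_1,\dots,b_4$. On these, each clique potential ignores at least one bit. So for every factorizing distribution, the product of the eight probabilities with even sum equals the product of the eight with odd sum. This identity is preserved under limits, and $P$ violates it. Hence $\Delta_G(P)>0$, and no class containing this graph is stable. $\square$
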